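# Information Lost to Unknown Initial States in Bandits with Habituation and Recovery Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** **Problem definition:** In a trial with habituation and recovery dynamics, each participant starts from an unknown state whose fading influence can be mistaken for a treatment effect. For a scalar state, Li et al. (2025) showed that this costs a bounded number of observations, whatever the sampling schedule. We ask how many observations are lost when the state has $d$ dimensions. **Methodology/Results:** If the eigenvalues $\lambda_j$ of the dynamics lie in $(0,1)$, the worst-case loss is exactly $\sum_j(1+\lambda_j)/(1-\lambda_j)$. In general, the loss is bounded if and only if some power of the transition matrix has positive spectrum. For almost every stable system with a non-real eigenvalue, the worst-case loss over $T$ periods is $\log^*T+O(1)$, where $\log^*$ is the iterated logarithm. Randomization restores a bound for every stable system. At sampling probability $p$ and spectral radius $\rho$, the expected loss is $O(d\log(2d)+pd/(1-\rho))$, which is optimal up to the logarithm. These bounds give a finite-sample power guarantee under any clipped bandit policy. **Managerial implications:** Under randomized exploration, the cost of slow recovery is multiplied by the exploration probability. In a benchmark setting, this lowers the required exploration floor from about $0.25$ to $0.093$.

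## 1. Introduction

Bandit algorithms allow a micro-randomized trial (MRT) to personalize treatment while collecting evidence about population-level effects. When treatments lose efficacy with use and regain it with rest, each reward depends on a latent state as well as on the effect of interest. Even if the dynamics are known, a participant's state at enrollment is not. Some of that participant's data must be spent on separating the two.

Li et al. (2025) quantify this cost in the reducing or gaining unknown efficacy (ROGUE) model of Mintz et al. (2020). For a scalar state with transition coefficient $A$, observing an arm at the times in a set $S$ is worth $|S|-L(S)$ observations with a known state. Their Proposition 4 shows that

$$L(S)=\frac{(\sum_{t\in S}A^t)^2}{\sum_{t\in S}A^{2t}}\le\frac{1+|A|}{|1-|A||}.\tag{1}$$

The right side does not involve $S$, so it can be used to plan a trial before the algorithm has chosen a schedule. They confine their inference results to scalar states, citing tractability and identifiability.

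We ask whether an unknown initial state always costs a bounded number of observations. Exponential decay suggests that it should. We show that this is false, determine exactly when it is true, and show that randomization repairs the remaining cases.

### 1.1. Applications in MRTs

A scalar state allows only one recovery rate. Habituation often operates on several time scales, and a standard model for it is a cascade of leaky integrators (Staddon and Higa 1996). For example, a participant may recover from one activity prompt within hours but need weeks to recover from sustained prompting. Such models have several positive eigenvalues. Responses that rebound, or that follow a damped rhythm, require non-real eigenvalues.

### 1.2. Contributions

1. **A sharp bound without oscillation.** We extend (1) to every dimension when the spectrum is positive, with the best constant (Theorem 1).
2. **A classification.** We characterize the stable systems with bounded loss. For almost every other system, we determine the worst-case loss up to an additive constant (Theorem 2).
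3. **Power under clipping.** We bound the expected loss under random sampling for all stable systems (Theorem 3). We then derive an exploration floor with finite-sample error guarantees (Theorem 4). The floor can be much smaller than that of Li et al. (2025), even for a scalar state.

### 1.3. Literature review

#### 1.3.1. Bandits and inference

Yao et al. (2021) use probability clipping to guarantee power, and Li et al. (2025) bring it to ROGUE bandits. Recent work studies regret under latent linear dynamics (Hwang et al. 2026) and the regret cost of inference on drifting effects (Sahu and Wells 2026). To our knowledge, (1) is the only earlier schedule-free bound on the loss studied here.

Adaptive sampling can bias estimates (Nie et al. 2018). We avoid this by using forced samples, a familiar device (Goldenshluger and Zeevi 2013). Our contribution is to determine how much information those samples contain.

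#### 1.3.2. Sampling of linear systems

For consecutive sampling, the constant in Theorem 1 can be read off the classical rational orthonormal bases (Ninness and Gustafsson 1997). The new assertion is that no schedule does worse. Our positivity argument adapts the proof of the Chebyshev–Markov–Stieltjes inequalities (Karlin and Studden 1966). Baranowski (2026) uses related total positivity methods to find optimal schedules for reconstructing the state under bounded noise.

Our analysis of random schedules borrows two ideas. One bounds point values through shift invariance (Borwein and Erdélyi 2006, Chen and Price 2019). The other averages leverage scores over a random subsample (Cohen et al. 2015).

#### 1.3.3. Small values of linear recurrences

Akiyama et al. (2016, Theorem 3.1) construct oscillating recurrences that are exponentially small infinitely often. They also prove exponential gaps between the common terms of certain nearly linear recurrences. Our lower bound is a quantitative version of their type of construction, aimed at a nonzero level. Our upper bound matches it uniformly over initial states.

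## 2. Problem setting and preliminaries

### 2.1. ROGUE bandit setting

There are $N$ users, a finite set $\mathcal A$ of at least two arms, and periods $[T]=\{1,\dots,T\}$. Let $\pi_{i,a,t}$ indicate that user $i$ receives arm $a$ at time $t$, with $\pi_{i,a,0}=0$. States $x_{i,a,t}\in\mathbb R^d$ and rewards satisfy

$$x_{i,a,t+1}=Ax_{i,a,t}+B\pi_{i,a,t}+K,\qquad r_{i,a,t}=Cx_{i,a,t}+D\theta_a+\varepsilon_{i,a,t}.$$

The matrix $A$, the vectors $B$ and $K$, the row vector $C$, and the scalar $D\ne0$ are known. The effects $\theta_a$ and initial states $x_{i,a,0}$ are fixed and unknown. Subtracting the known response to past actions gives

$$y_{i,a,t}:=r_{i,a,t}-C\sum_{j=0}^{t-1}A^{t-1-j}(B\pi_{i,a,j}+K)=CA^tx_{i,a,0}+D\theta_a+\varepsilon_{i,a,t}.\tag{2}$$

### 2.2. Assumptions

**Assumption 1.** The pair $(A,C)$ is observable, and the eigenvalues of $A$, listed with multiplicity, satisfy $0<|\lambda_j|<1$. We write $\rho=\max_j|\lambda_j|$.

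Observability loses no generality, since unobservable components do not affect rewards. The space of *transients*

$$V=\{t\mapsto CA^tx: x\in\mathbb R^d\}$$

then consists of all real sequences on $\mathbb Z$ annihilated by the characteristic polynomial of $A$. It has dimension $d$, is invariant under time shifts, and depends only on the spectrum.

**Assumption 2.** The errors $\varepsilon_{i,a,t}$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma$ known.

Among our theorems, only Theorem 4 uses Assumption 2.

### 2.3. Information and loss

**Definition 1.** For a finite schedule $S\subset\mathbb Z$, the *information* and the *loss* are

$$J(S)=\min_{f\in V}\sum_{t\in S}(1-f(t))^2,\qquad L(S)=|S|-J(S).$$

The *worst-case loss* is $L^*(T)=\max_{S\subseteq[T]}L(S)$.

For a fixed schedule with $J(S)>0$, the least squares estimator of $\theta_a$ has variance $\sigma^2/(D^2J(S))$. With a known initial state, the variance would be $\sigma^2/(D^2|S|)$.

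Let $P_S$ be the orthogonal projection of $\mathbb R^S$ onto the restrictions of transients. With the convention $0/0=0$,

$$L(S)=\mathbf 1^\top P_S\mathbf 1=\max_{f\in V}\sum_{t\in S}\big(2f(t)-f(t)^2\big)=\max_{f\in V}\frac{(\sum_{t\in S}f(t))^2}{\sum_{t\in S}f(t)^2}.\tag{3}$$

The information is nondecreasing in $S$, and the loss is subadditive over disjoint unions.

We also use the *leverage*

$$h(t\mid S)=\sup_{f\in V}\frac{f(t)^2}{\sum_{s\in S\cup\{t\}}f(s)^2}.$$

This is the diagonal entry of $P_{S\cup\{t\}}$ at $t$. It is nonincreasing in $S$, does not depend on whether $t\in S$, and satisfies $\sum_{t\in S}h(t\mid S)\le d$.

The next three sections state the results and outline the arguments. Complete proofs are in the Appendix.

## 3. Information loss without oscillation

For a positive spectrum, define the total recovery time $\tau=\sum_j\lambda_j/(1-\lambda_j)$.

**Theorem 1.** *If all $\lambda_j\in(0,1)$, then every finite schedule satisfies*

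$$L(S)\le d+2\tau=\sum_{j=1}^d\frac{1+\lambda_j}{1-\lambda_j}.$$

*Moreover, $L([T])\to d+2\tau$ as $T\to\infty$.*

Thus the scalar costs add, even when eigenvalues nearly coincide and the state is very hard to estimate.

The proof rests on a conservation law. Put $\phi_t=(CA^t)^\top$. For $|S|\ge d$, define

$$G_S=\sum_{s\in S}\phi_s\phi_s^\top,\qquad F_S(t)=\sum_{s\in S,\ s<t}\phi_s^\top G_S^{-1}\phi_t\quad(t\in\mathbb Z).$$

For $|S|<d$, set $F_S=0$.

**Proposition 1.** *Suppose all $\lambda_j\in(0,1)$. If $|S|\ge d$, then $G_S$ is invertible and*

- *(a) $L(S)=d+2\sum_{t\in S}F_S(t)$;*
- *(b) $\sum_{t\in\mathbb Z}F_S(t)=\tau$;*
- *(c) $0\le F_S(t)\le1$ for all $t$.*

*Moreover, for every finite $S$ and every $t\notin S$,*

- *(d) $F_{S\cup\{t\}}(t)=(1-h(t\mid S))F_S(t)$.*

Every schedule spreads the same mass $\tau$ over time. It loses $d$ observations, plus twice the mass that falls on its own sampling times.

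Part (b) is a trace identity. For part (c), we view $F_S(t)$ as a least squares fit to a step function, evaluated at the step, and count zeros. When $d=1$, the argument reduces to the geometric series calculation behind (1).

## 4. Information loss with oscillation

Let $\log^*T$ be the number of times the logarithm must be applied to $T$ to obtain a value at most one.

**Theorem 2.**

*(a) The loss $L^*(T)$ is bounded in $T$ if and only if there is an integer $q\ge1$ such that every $\lambda_j^q$ is real and positive. In that case,*

$$L^*(T)\le q\sum_{j=1}^d\frac{1+\lambda_j^q}{1-\lambda_j^q}.$$

*(b) For Lebesgue-almost every $A$ that satisfies Assumption 1 and has a non-real eigenvalue,*

$$L^*(T)=\log^*T+O(1).$$

*The bounded term depends only on $A$.*

The leading coefficient is one regardless of the dimension, the decay rates, and the number of oscillating modes.

The lower bound comes from sampling a damped oscillation very near its zero crossings, at times when it happens to be close to one. Call an angle $\omega$ *Diophantine* if $\inf_{n\ge1}n^2|\sin(n\omega)|>0$. Almost every angle has this property, by the Borel–Cantelli lemma.

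**Proposition 2.** *Suppose an eigenvalue has argument $\omega$ with $\omega/\pi$ irrational. There are schedules $S_T\subseteq[T]$ with $|S_T|\to\infty$ and $J(S_T)\le1/15$. If $\omega$ is Diophantine, then $|S_T|\ge\log^*T-O(1)$.*

Arbitrarily many observations can therefore carry less information than a single observation with a known state.

For the upper bound, we may assume that the eigenvalues are simple and that only conjugates share a modulus. Write the distinct moduli as $\rho=\rho_1>\rho_2>\cdots$. Each transient has the form

$$f(t)=\sum_jM_j\rho_j^tu_j(t),\qquad M_j\ge0.\tag{4}$$

Here $|u_j(t)|=1$ for a real eigenvalue, and $u_j(t)=\sin(\omega_jt+\varphi_j)$ for a conjugate pair. The *envelope* of $f$ is $M(t)=\max_jM_j\rho_j^t$.

**Lemma 1.** *For almost every $A$ in Theorem 2(b), there are positive integers $g$ and $c$ with the following property. If integers $t_1>\dots>t_d$ have consecutive gaps at least $g$, and $f\in V$ satisfies $|f(t_k)|\le2$ for all $k$, then*

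$$M(t_1)\le c\,(t_1-t_d)^c.$$

Lemma 1 shows that only boundedly many small values of $f$ occur near the times when two large modes have comparable envelopes. Elsewhere one mode dominates, and the gaps between small values grow like a tower of exponentials.

## 5. Power guarantees under clipping

### 5.1. Information loss under randomization

A *$p$-sample* of a set contains each element independently with probability $p\in(0,1]$.

**Theorem 3.** *Let $S$ be a $p$-sample of $[T]$.*

*(a) There is an absolute constant $c_0$ such that, under Assumption 1,*

$$\mathbb EL(S)\le c_0\Big(d\log(2d)+\frac{pd}{1-\rho}\Big).$$

*(b) If all $\lambda_j\in(0,1)$, then*

$$\mathbb EL(S)\le d+2p\tau,\qquad \liminf_{T\to\infty}\mathbb EL(S)\ge d+2\max\{0,\ p\tau-(1-p)d\}.$$

When all eigenvalues equal $\rho$, the lower bound in (b) is at least $(d+pd/(1-\rho))/6$. Hence (a) is optimal up to a constant and the logarithm in its first term.

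Part (b) follows from the conservation law, because sampling a time can only reduce the mass at that time. Part (a) combines two lemmas. The first shows that random samples control a transient at a nearby time. The second shows that late values are tiny combinations of earlier ones.

**Lemma 2.** *Let $W$ be a $p$-sample of the integers in $[u-n,u+n]$, where $n\ge1$. Then*

$$\mathbb Eh(u\mid W)\le\frac d{pn},\qquad \mathbb P\big(h(u\mid W)>\tfrac12\big)\le2\cdot2^{-pn/(4d)}.$$

**Lemma 3.** *For every $f\in V$, $t\in\mathbb Z$, and integer $m\ge1$,*

$$|f(t)|\le9^d\rho^{dm}\max_{d\le j\le2d-1}|f(t-jm)|.$$

### 5.2. Estimator and minimum exploration probability

Consider any policy whose assignment probabilities satisfy $p'_{i,a,t}\ge p$. These probabilities may depend on the past data of all users. Clipped ROGUE-TS (Li et al. 2025) is one example. The following implementation leaves the policy's distribution unchanged.

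**Algorithm 1 (Clipping with recorded exploration).** For each period $t$ and user $i$:

1. Draw a fresh independent label $\zeta_{i,t}$. It equals each arm with probability $p$, and equals $*$ otherwise.
2. If $\zeta_{i,t}$ is an arm, play that arm.
3. If $\zeta_{i,t}=*$, play arm $a$ with probability $(p'_{i,a,t}-p)/(1-|\mathcal A|p)$.
4. Record the label, and pass the action and reward to the policy.

Let $S_{i,a}=\{t:\zeta_{i,t}=a\}$ and $e_{i,a}=(I-P_{S_{i,a}})\mathbf 1$. Define

$$J_a=\sum_{i=1}^NJ(S_{i,a}),\qquad \hat\theta_a=\frac1{DJ_a}\sum_{i=1}^N\sum_{t\in S_{i,a}}e_{i,a}(t)\,y_{i,a,t}.$$

Fix a baseline arm $a'$, a target effect $\Delta_0>0$, and $\alpha_0,\beta_0,\delta\in(0,1/2)$. Put $\alpha=\alpha_0/(|\mathcal A|-1)$ and $\beta=\beta_0/(|\mathcal A|-1)$. With $z_q$ denoting the standard normal quantile, let

$$\kappa=\frac{2\sigma^2(z_{1-\alpha}+z_{1-\beta})^2}{D^2\Delta_0^2}.$$

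We reject $\theta_a=\theta_{a'}$ when $J_a,J_{a'}>0$ and

$$\hat\theta_a-\hat\theta_{a'}>z_{1-\alpha}\frac{\sigma}{|D|}\sqrt{J_a^{-1}+J_{a'}^{-1}}.$$

**Theorem 4.** *Under Assumptions 1 and 2, the family-wise Type I error is at most $\alpha_0$, for all $N$, $T$, initial states, and policies as above. Suppose also that one of the following holds.*

*(a) All $\lambda_j\in(0,1)$, and*

$$N\big(p(T-2\tau)-d\big)\ge\kappa+\sqrt{2NpT\log(1/\delta)}.$$

*(b) With $\ell$ equal to the bound in Theorem 3(a),*

$$N(pT-\ell)\ge\kappa+\sqrt{NpT(1+2\ell)/\delta}.$$

*Then, with probability at least $1-\beta_0-|\mathcal A|\delta$, every arm with $\theta_a-\theta_{a'}\ge\Delta_0$ is detected.*

For $d=1$ and $A\in(0,1)$, Theorem 4 of Li et al. (2025) prescribes

$$p\ge\frac{1+2\tau+\kappa/N}{T}.$$

Apart from its fluctuation term, and for $T>2\tau$, our condition (a) reads

$$p\ge\frac{1+\kappa/N}{T-2\tau}.$$

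The recovery time now shortens the horizon instead of adding to the required number of forced samples. Their derivation also treats sampling times as fixed and replaces counts by their expectations. Theorem 4 needs neither approximation.

## 6. Numerical illustration

We evaluate the formulas at the hardest parameter values in the synthetic power study of Li et al. (2025). These are three arms, $N=15$, $T=90$, $\sigma=1.5$, $D=\Delta_0=1$, and $A=0.9$. We then add faster recovery modes.

Both floors below target family-wise errors of $0.05$ and $0.2$. For Theorem 4 we take $\beta_0=0.17$ and $\delta=0.01$, so that $\kappa<50$.

| Eigenvalues | Worst-case loss (Theorem 1) | Floor of Li et al. using that loss | Sufficient floor (Theorem 4) |
|---|---|---|---|
| 0.9 | 19 | 0.247 | 0.093 |
| 0.9, 0.5 | 22 | 0.280 | 0.113 |
| 0.9, 0.8, 0.5 | 31 | 0.380 | 0.149 |

In the last row, the worst-case calculation exceeds the feasible limit of $1/3$. Theorem 4 certifies the trial while leaving more than half of the decisions to the adaptive policy.

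## 7. Managerial implications

First, planners can allow several recovery time scales without a new power analysis. With a positive spectrum, only $d$ and $\tau$ enter the calculation.

Second, counting treatment deliveries does not by itself guarantee information when responses oscillate. The worst-case growth is extremely slow for typical systems, but its additive constant depends on arithmetic properties of the frequencies. Randomization gives a bound that involves only the dimension, the decay rate, and the sampling probability.

Third, trials should record which decisions were forced. That record permits exact testing however the remaining decisions were personalized.

## 8. Extensions and limitations

1. For the null set of spectra excluded from Theorem 2(b), we decide boundedness but do not determine the growth rate. We also do not know whether the logarithm in Theorem 3(a) is necessary.
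2. As in (1), the loss concerns least squares with an unrestricted initial state. The transients in Proposition 2 start very large relative to the effect they imitate. A tight prior bound on initial states could therefore help.
3. The dynamics and noise variance are assumed known. Our test discards unforced observations, so its floor is sufficient but need not be necessary.

## 9. Conclusion

An unknown initial state costs a bounded number of observations exactly when some power of the dynamics has positive spectrum. Almost every other stable system has worst-case cost $\log^*T+O(1)$. Random sampling makes the expected cost bounded for all stable systems, which extends power-constrained ROGUE designs to states of any dimension.

## Appendix. Proofs of results in the text

### Proof of Proposition 1

Extend each transient to real $t$ using the basis $t^k\lambda^t$, where $k$ is less than the multiplicity of $\lambda$. The extended space is closed under differentiation, and its elements vanish at $+\infty$. A nonzero element has at most $d-1$ real zeros (Pólya and Szegő 1976, Part V, Problem 75).

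Consequently, for every set $I$ of $d$ times, the matrix $\Phi_I$ with rows $\phi_s^\top$, $s\in I$, is invertible. Thus $G_S$ is invertible when $|S|\ge d$, and $P_S$ is the identity when $|S|\le d$.

**(a)** The symmetric matrix $P_S$ has entries $\phi_s^\top G_S^{-1}\phi_t$ and trace $d$. Sum its entries and use (3).

**(b)** Since $\phi_{s+k}=(A^\top)^k\phi_s$,

$$\sum_{t\in\mathbb Z}F_S(t)=\sum_{k\ge1}\sum_{s\in S}\phi_s^\top G_S^{-1}(A^\top)^k\phi_s=\sum_{k\ge1}\operatorname{tr}\big(G_S^{-1}(A^\top)^kG_S\big)=\sum_{k\ge1}\operatorname{tr}A^k=\tau.$$

The sums converge absolutely because $\rho<1$.

**(c)** Fix $t$, and let $v_s=\mathbf 1[s<t]$ for $s\in S$. Then $F_S(t)$ is the value at $t$ of the least squares fit to $v$. Cramer's rule and the Cauchy–Binet formula give Jacobi's identity (see Ben-Tal and Teboulle 1990):

$$G_S^{-1}\sum_{s\in S}\phi_sv_s=\sum_{I\subseteq S,\ |I|=d}\frac{(\det\Phi_I)^2}{\det G_S}\,\Phi_I^{-1}v_I.$$

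The weights sum to one. It therefore suffices to show that $f(t)\in[0,1]$ whenever $f\in V$ interpolates $v$ on a set $I=\{s_1<\dots<s_d\}$.

Let $k$ be the number of nodes below $t$. If $k=0$, then $f=0$. Otherwise, put $s_{d+1}=+\infty$. Then $f$ equals one at $s_1,\dots,s_k$ and zero at $s_{k+1},\dots,s_{d+1}$.

By Rolle's theorem, $f'$ has a zero in each of the $d-1$ intervals $(s_j,s_{j+1})$ with $j\ne k$. Since $f'$ is a nonzero element of the extended space, it has no other zero. Hence $f$ decreases from one to zero on $(s_k,s_{k+1})$. As $s_k<t\le s_{k+1}$, the claim follows.

**(d)** If $|S|<d$, both sides vanish. For $|S|=d-1$, this uses the fact that $P_{S\cup\{t\}}$ is the identity. If $|S|\ge d$, put $b=\phi_t^\top G_S^{-1}\phi_t$. The Sherman–Morrison formula gives $G_{S\cup\{t\}}^{-1}\phi_t=G_S^{-1}\phi_t/(1+b)$. Thus $h(t\mid S)=b/(1+b)$ and $F_{S\cup\{t\}}(t)=F_S(t)/(1+b)$. ∎

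### Proof of Theorem 1

If $|S|<d$, then $L(S)\le|S|<d$. Otherwise, the bound follows from Proposition 1(a)–(c).

For sharpness, let $S_\infty$ be any infinite set of positive integers, and put $S=S_\infty\cap[T]$. As $T\to\infty$, both $G_S^{-1}$ and $\sum_{s\in S}\phi_s$ stay bounded, while $\sum_{t>T}\|\phi_t\|\to0$. Also, $F_S(t)=0$ for $t\le0$. Proposition 1(b) therefore gives

$$\sum_{t\in[T]}F_S(t)\longrightarrow\tau.\tag{5}$$

Take $S_\infty=\{1,2,\dots\}$ and apply Proposition 1(a). ∎

### An auxiliary lemma

**Lemma 4.** *Let $s_1<s_2<\cdots$ be positive integers, and let $c>0$.*

*(i) If $s_{k+1}\le e^{cs_k}$ for all $k$, then $\log^*s_k\le k+O(1)$, with a constant depending on $c$ and $s_1$.*

*(ii) If $s_{k+1}\ge e^{cs_k}$ for all $k$, then $\log^*s_k\ge k-O(1)$, with a constant depending only on $c$.*

*Proof.* In (i), put $v_k=2cs_k$, so that $v_{k+1}\le2ce^{v_k/2}$. In (ii), put $v_k=cs_k/2$, so that $v_{k+1}\ge(c/2)e^{2v_k}$. Because $s_k\ge k$, beyond an index depending only on $c$ these give $v_{k+1}\le e^{v_k}$ and $v_{k+1}\ge e^{v_k}$, respectively. Now use $\log^*(e^v)=1+\log^*v$ for $v>0$, and the fact that a constant factor changes $\log^*$ by $O(1)$. ∎

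### Proof of Proposition 2

Let the eigenvalue be $re^{\mathrm i\omega}$. On the circle $\mathbb R/2\pi\mathbb Z$, define the closed arcs

$$I_s=\omega s+[r^s,\ r^s+r^{2s}].$$

Choose $s_1$ with $r^{s_1}\le1/4$. Given $s_k$, let $s_{k+1}$ be the least integer at least $3s_k$ for which $\omega s_{k+1}$ lies in the first half of $I_{s_k}$. Such an integer exists by irrationality. Since

$$r^{s_{k+1}}+r^{2s_{k+1}}\le2r^{3s_k}\le r^{2s_k}/2,$$

we have $I_{s_{k+1}}\subseteq I_{s_k}$. Choose $\varphi$ in the intersection of these arcs, and put

$$S_T=\{T-s_k:s_k<T\},\qquad f(t)=r^{t-T}\sin\big(\varphi+\omega(t-T)\big)\in V.$$

For $s=s_k$, we have $f(T-s)=r^{-s}\sin x$ for some $x\in[r^s,r^s+r^{2s}]$. The inequalities $x-x^3/6\le\sin x\le x$ give $|1-f(T-s_k)|\le r^{s_k}\le4^{-k}$. Hence $J(S_T)\le\sum_{k\ge1}16^{-k}=1/15$, and $|S_T|\to\infty$.

Now suppose $\omega$ is Diophantine, and let $\nu=\omega/(2\pi)$. For each integer $Q\ge1$, Dirichlet's theorem gives coprime $a,q$ with $1\le q\le Q$ and $|q\nu-a|\le1/Q$. The Diophantine condition forces $q\ge c\sqrt Q$ for a constant $c>0$.

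Any $q$ consecutive multiples of $\nu$ approximate all the points of a translate of $q^{-1}\mathbb Z/\mathbb Z$ to within $1/Q$. Thus every run of $O(\epsilon^{-2})$ consecutive multiples meets every arc of length $\epsilon$. It follows that

$$s_{k+1}\le3s_k+O(r^{-4s_k})\le e^{c's_k}$$

for a constant $c'$. Apply Lemma 4(i) to the first $s_k\ge T$. ∎

### Proof of Lemma 1

We use the following inequality of Nazarov (1993). Let $Q(x)=\sum_{k=1}^nb_ke^{\mathrm in_kx}$ have distinct integer frequencies, and let $E$ be a subset of the circle with normalized measure $|E|>0$. Then

$$\sum_k|b_k|\le(14/|E|)^{n-1}\sup_E|Q|.$$

In particular, if $Q$ has at most $d!$ terms and some coefficient has modulus at least $1/2$, then

$$|\{|Q|\le\epsilon\}|\le14(2\epsilon)^{1/d!}.\tag{6}$$

The same bound holds on a torus of any dimension. To see this, choose an integer vector $v$ whose inner products with the frequencies are distinct. Apply (6) to $x\mapsto Q(\omega+xv)$ and average over $\omega$.

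Fix the real eigenvalues and the moduli of the conjugate pairs, and let the vector $\omega$ of angles vary. Order the eigenvalues by nonincreasing modulus. Put $\rho_0=1$ and

$$\gamma=\min_{j\ge1}\log(\rho_{j-1}/\rho_j)>0.$$

Choose $g$ with $d!\,e^{-\gamma g}\le1/2$. For times as in the lemma, define

$$\mathcal D=\det(\lambda_l^{t_k})_{k,l},\qquad \Pi=\prod_k|\lambda_k|^{t_k},\qquad R=t_1-t_d.$$

For a permutation $\chi$, summation by parts gives

$$\log\frac{\Pi}{\prod_k|\lambda_{\chi(k)}|^{t_k}}=\sum_{k<d}(t_k-t_{k+1})\sum_{l\le k}\log\frac{|\lambda_l|}{|\lambda_{\chi(l)}|}.$$

Every inner sum is nonnegative, so each term of $\mathcal D$ has modulus at most $\Pi$. Unless $\chi$ only exchanges conjugates, some inner sum is at least $\gamma$, and the term has modulus at most $e^{-\gamma g}\Pi$.

The permutations that only exchange conjugates give terms of modulus $\Pi$ with distinct frequencies in $\omega$. Thus $\mathcal D/\Pi$ has a coefficient of modulus at least $1/2$. By (6), the set of angles where

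$$|\mathcal D|/\Pi\le\tfrac12R^{-d\cdot d!}$$

has measure at most $14R^{-d}$.

The ratio $|\mathcal D|/\Pi$ is unchanged by a common shift of the times. Up to shifts, there are at most $R^{d-2}$ tuples with a given $R$. By Borel–Cantelli, almost every $\omega$ has only finitely many exceptional tuples. By (6), almost every $\omega$ also makes all the determinants nonzero. Hence, for almost every $\omega$, there is a $c'$ such that

$$\Pi/|\mathcal D|\le c'R^{d\cdot d!}\quad\text{for all tuples}.\tag{7}$$

By Fubini's theorem, (7) holds for almost every spectrum. Simple roots are smooth local coordinates for a monic polynomial, and the map from $A$ to its characteristic polynomial is a submersion outside a null set. Thus (7) holds for almost every $A$.

Finally, write $f(t)=\sum_lb_l\lambda_l^t$. Let $\mathcal D_{kl}$ be the minor omitting row $k$ and column $l$. The bound on individual terms gives

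$$|\mathcal D_{kl}|\,|\lambda_l|^{t_1}\le|\mathcal D_{kl}|\,|\lambda_l|^{t_k}\le(d-1)!\,\Pi.$$

By Cramer's rule, $|b_l\lambda_l^{t_1}|\le2\,d!\,\Pi/|\mathcal D|$. Since $M(t_1)\le2\max_l|b_l\lambda_l^{t_1}|$, the lemma follows from (7). ∎

### Proof of Theorem 2

**(a)** Suppose such a $q$ exists. On each residue class modulo $q$, a transient is annihilated by the characteristic polynomial of $A^q$. It therefore belongs to the transient space with spectrum $(\lambda_j^q)$. By (3) and Theorem 1, the loss on each class is at most $\sum_j(1+\lambda_j^q)/(1-\lambda_j^q)$. Subadditivity gives the bound.

If no such $q$ exists, some eigenvalue has an argument that is an irrational multiple of $\pi$. Proposition 2 then shows that the loss is unbounded.

**(b)** For almost every $A$, Lemma 1 applies and all the angles $\omega_j$ are Diophantine. Proposition 2 gives the lower bound. In the rest of the proof, constants depend only on $A$, and $\gamma$ is as in the preceding proof.

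Fix a nonzero $f\in V$, written as in (4). Let $t_0$ be the least integer with $M(t_0)\le1$. Since $M(t+1)\le\rho M(t)$,

$$|f(t)|\le d\rho^{t-t_0}\quad(t\ge t_0),\qquad M(t_0-s)\ge\rho^{1-s}\quad(s\ge1).$$

Define

$$Z=\{s\ge1:\ t_0-s\in[T],\ |f(t_0-s)|\le2\}.$$

The quantity $2f-f^2$ is at most one, and it is negative when $|f|>2$. For every $S\subseteq[T]$, therefore,

$$\sum_{t\in S}\big(2f(t)-f(t)^2\big)\le|Z|+\frac{2d}{1-\rho}.$$

By (3), it remains to prove $|Z|\le\log^*T+O(1)$ uniformly in $f$.

*Step 1: each interval $[R,4R]$ contains $O(1)$ points of $Z$.* If it contains at least $dg$ points, choose $d$ of them with gaps at least $g$. Lemma 1 gives $\rho^{1-R}\le c(3R)^c$. For $R\ge1$, this bounds $R$ by a constant. In every case the number of points is bounded.

*Step 2: remove the times when modes compete.* For each pair $j\ne k$ with $M_jM_k>0$, let $b_{jk}$ be the real solution of $M_j\rho_j^{t_0-b}=M_k\rho_k^{t_0-b}$. Remove from $(0,\infty)$ the intervals $[b_{jk}/2,2b_{jk}]$ with $b_{jk}>0$. Also remove $(0,s_*]$, where $s_*$ is a sufficiently large constant. By Step 1, this removes $O(1)$ points of $Z$.

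At most $d^2$ intervals remain. On each, a fixed mode $j$ attains the envelope, and $|s-b_{jk}|\ge s/2$ for every other nonzero mode $k$. Each other envelope is therefore at most $e^{-\gamma s/2}M(t_0-s)$. For a point $s\in Z$ in this interval,

$$|u_j(t_0-s)|\le2\rho^{s-1}+de^{-\gamma s/2}=O(e^{-\gamma s/2}).$$

For large $s_*$, the right side is below one. Thus $j$ must be an oscillating mode.

*Step 3: the remaining gaps form a tower.* If $s<s'$ are points of $Z$ in the same remaining interval, then

$$|\sin((s'-s)\omega_j)|\le|u_j(t_0-s)|+|u_j(t_0-s')|=O(e^{-\gamma s/2}).$$

For large $s_*$, the Diophantine condition gives

$$e^{\gamma s/5}\le s'-s<T.$$

Discard the largest point of $Z$ in each remaining interval. The surviving points $s_1<\dots<s_n$ satisfy $s_{k+1}\ge e^{\gamma s_k/5}$ and $e^{\gamma s_n/5}<T$. By Lemma 4(ii), $n\le\log^*T+O(1)$. Only $O(1)$ points were removed or discarded. ∎

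### Proof of Lemma 2

Let $W'$ be a $p$-sample of $[n]$. By shift invariance and monotonicity, $\mathbb Eh(u\mid W)\le\mathbb Eh(v\mid W')$ for every $v\in[n]$. Since $h(v\mid W')$ is independent of the event $v\in W'$,

$$p\sum_{v=1}^n\mathbb Eh(v\mid W')=\mathbb E\sum_{v\in W'}h(v\mid W')\le d.$$

This proves the first claim.

For the second, let $k=\lfloor pn/(4d)\rfloor$. The claim is trivial if $k=0$. Otherwise, since $1-(1-p/k)^k\le p$, we can couple $W$ to contain $k$ independent $(p/k)$-samples $W_1,\dots,W_k$. By the first claim and Markov's inequality,

$$\mathbb P\big(h(u\mid W_l)>\tfrac12\big)\le\frac{2dk}{pn}\le\frac12.$$

The event $h(u\mid W)>1/2$ requires all $k$ of these events. Its probability is at most $2^{-k}\le2\cdot2^{-pn/(4d)}$. ∎

### Proof of Lemma 3

Put $n=2d-1$ and $\mu_l=\lambda_l^m$. The sequence $v(k)=f(t-nm+km)$ is annihilated by $\prod_l(z-\mu_l)$, where $z$ acts as the shift. Newton's interpolation formula gives

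$$z^n\equiv\sum_{k=0}^{d-1}H_{n-k}(\mu_1,\dots,\mu_{k+1})\prod_{l\le k}(z-\mu_l)\pmod{\textstyle\prod_{l=1}^d(z-\mu_l)}.$$

Here $H_{n-k}$ is the complete homogeneous symmetric polynomial. It has $\binom nk$ monomials, each of degree $n-k\ge d$. The absolute values of the coefficients on the right therefore sum to at most

$$\rho^{dm}\sum_k\binom nk2^k\le9^d\rho^{dm}.$$

Applying the congruence to $v$ expresses $v(n)=f(t)$ as a combination of $v(0),\dots,v(d-1)$ with these coefficients. ∎

### Proof of Theorem 3

Write $\xi_t=\mathbf 1[t\in S]$.

**(a)** Fix $t$ with $8d\le t\le T$. Put $m=\lfloor t/(4d)\rfloor$ and $n=dm$, so that $t/8\le n\le t/4$. For $d\le j\le2d-1$, let

$$u_j=t-jm,\qquad h_j=h\big(u_j\mid S\cap[u_j-n,u_j+n]\big).$$

All these windows lie in $[1,t]$. If $h_j\le1/2$, the definition of leverage gives $f(u_j)^2\le2h_j\sum_{s\in S}f(s)^2$ for every $f\in V$. If this holds for all $j$, Lemma 3 gives

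$$h(t\mid S)\le2\cdot81^d\rho^{t/4}\sum_jh_j.$$

Otherwise, use $h(t\mid S)\le1$. Lemma 2 now yields

$$p\,\mathbb Eh(t\mid S)\le\frac{16d^2\,81^d}{t}\rho^{t/4}+2dp\,2^{-pt/(32d)}.\tag{8}$$

For a large absolute constant $c_1\ge8$, set

$$U=\Big\lceil c_1\Big(\frac{d\log(2d)}p+\frac d{1-\rho}\Big)\Big\rceil,\qquad w_t=\max\{1,(t/U)^2\}.$$

Define

$$X=\sum_{t\in[T]}\frac{\xi_t}{w_t},\qquad Y=\sum_{U<t\le T}\xi_tw_t\,h(t\mid S).$$

By Cauchy–Schwarz, every $f\in V$ satisfies

$$\Big(\sum_{t\in S}f(t)\Big)^2\le X\sum_{t\in S}w_tf(t)^2\le X(1+Y)\sum_{t\in S}f(t)^2.$$

Thus $L(S)\le X(1+Y)$. Also, $\mathbb EX\le2pU$.

The leverage $h(t\mid S)$ does not depend on $\xi_t$, and it is nonincreasing in every other $\xi_s$. Using $X\le1+\sum_{s\ne t}\xi_s/w_s$, we obtain

$$\mathbb E[X\xi_th(t\mid S)]\le(1+\mathbb EX)\,p\,\mathbb Eh(t\mid S).$$

Hence $\mathbb E[XY]\le(1+\mathbb EX)\,\mathbb EY$.

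Put $\eta=pU/d\ge c_1\log(2d)$, and note that $\rho^U\le e^{-c_1d}$. Substituting $x=t/U$ in (8) gives

$$\mathbb EY\le\int_1^\infty\Big(16d^2\,81^d\,x\,e^{-c_1dx/4}+2d^2\eta\,x^2\,2^{-\eta x/32}\Big)\,\mathrm dx.$$

The comparison with the integral is valid because both terms decrease on $[1,\infty)$ for large $c_1$. The integral is $O\big(d\,81^de^{-c_1d/4}+d^22^{-\eta/32}\big)$. It is therefore at most one for a suitable absolute $c_1$. We conclude that $\mathbb EL(S)\le1+4pU$, which proves (a).

**(b)** We prove a stronger inequality for later use. Let $\psi$ be any nonnegative, nonincreasing function of $S$. By Proposition 1(c)–(d), changing $\xi_t$ from zero to one cannot increase $F_S(t)\psi(S)$. Conditioning on the other indicators gives

$$\mathbb E[\xi_tF_S(t)\psi(S)]\le p\,\mathbb E[F_S(t)\psi(S)].$$

Every schedule satisfies $L(S)\le d+2\sum_t\xi_tF_S(t)$ and $\sum_{t\in[T]}F_S(t)\le\tau$. Summing over $t$ therefore gives

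$$\mathbb E[L(S)\psi(S)]\le(d+2p\tau)\,\mathbb E\psi(S).\tag{9}$$

Taking $\psi=1$ proves the upper bound.

For the lower bound, Proposition 1(c)–(d) gives

$$p\,\mathbb EF_S(t)-\mathbb E[\xi_tF_S(t)]=p(1-p)\,\mathbb E\big[h(t\mid S)F_{S\setminus\{t\}}(t)\big]\le(1-p)\,\mathbb E[\xi_th(t\mid S)].$$

The right sides sum to at most $(1-p)d$. Realize $S$ as the intersection of $[T]$ with a $p$-sample of the positive integers. By (5) and bounded convergence, $\mathbb E\sum_{t\in[T]}F_S(t)\to\tau$. Since $F_S\ge0$,

$$\liminf_{T\to\infty}\mathbb E\sum_{t\in S}F_S(t)\ge\max\{0,\ p\tau-(1-p)d\}.$$

As $\mathbb P(|S|\ge d)\to1$, Proposition 1(a) completes the proof. ∎

### Proof of Theorem 4

Condition on all the labels. They are independent of the error array, and they determine every $S_{i,a}$ and $e_{i,a}$. The vector $e_{i,a}$ is orthogonal to all transients on $S_{i,a}$, and

$$\langle e_{i,a},\mathbf 1\rangle=\|e_{i,a}\|^2=J(S_{i,a}).$$

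Equation (2) holds for every action sequence. When $J_a>0$, it gives

$$\hat\theta_a-\theta_a=\frac1{DJ_a}\sum_i\sum_{t\in S_{i,a}}e_{i,a}(t)\,\varepsilon_{i,a,t}\sim\mathcal N\Big(0,\frac{\sigma^2}{D^2J_a}\Big).$$

These errors are conditionally independent across arms. Each test thus has conditional level at most $\alpha$, and a union bound gives the Type I claim.

If $J_a,J_{a'}\ge\kappa$ and $\theta_a-\theta_{a'}\ge\Delta_0$, the standardized difference has mean at least $z_{1-\alpha}+z_{1-\beta}$. The conditional Type II error is then at most $\beta$. It remains to show that $\mathbb P(J_a<\kappa)\le\delta$ for each arm. Note that $J_a$ is a sum of $N$ independent copies of $J(S)$, where $S$ is a $p$-sample of $[T]$.

**(a)** Put $\ell=d+2p\tau$ and fix $\eta>0$. The function $\psi(S)=e^{-\eta J(S)}$ is nonincreasing. By $e^x\ge1+x$ and (9),

$$\mathbb Ee^{-\eta(|S|-\ell)}=\mathbb E\big[\psi(S)e^{\eta(\ell-L(S))}\big]\ge\mathbb E\psi(S).$$

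Since $|S|$ is binomial,

$$\mathbb Ee^{-\eta J(S)}\le e^{\eta\ell}(1-p+pe^{-\eta})^T\le\exp\big(-\eta(pT-\ell)+\eta^2pT/2\big).$$

For $x>0$, Chernoff's bound gives

$$\mathbb P\big(J_a<N(pT-\ell)-x\big)\le e^{-x^2/(2NpT)}.$$

Take $x=\sqrt{2NpT\log(1/\delta)}$.

**(b)** The hypothesis implies $pT\ge\ell$. We have $0\le J(S)\le|S|$ and, by Theorem 3(a), $\mathbb EJ(S)\ge pT-\ell$. Hence

$$\operatorname{Var}J(S)\le(pT)^2+pT-(pT-\ell)^2\le pT(1+2\ell).$$

Chebyshev's inequality gives $\mathbb P(J_a<\kappa)\le\delta$. ∎
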